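# Second-order conditions for rearrangement-invariant functionals: curvature from symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second subderivatives of integral functionals on the space of measures contain surface integrals. We show that their source is the invariance of the functional under rearrangements. For an arbitrary invariant functional, possibly non-local and non-convex, the weak-⋆ second subderivative splits into a universal quadratic form and the second subderivative of a one-dimensional problem. This yields no-gap conditions for quadratic growth in $L^1$. We apply them to rank-dependent costs, multi-bang controls with free levels, and Arnold's stability criterion for discontinuous vorticity profiles.

**MSC.** 49J52, 49J53, 49K30, 76E30

## 1 Introduction

The subject of this article is the problem
$$\text{Minimize}\quad \Phi(u):=F(u)+G(u)\qquad\text{over } u\in L^1(\lambda).$$
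The set $\Omega\subset\mathbb R^d$ is bounded and open, $\lambda$ denotes its Lebesgue measure, and $F$ is smooth. Of $G\colon L^1(\lambda)\to(-\infty,\infty]$ we ask only that it be *rearrangement invariant*: $G(u)=G(v)$ whenever $u$ and $v$ have the same distribution. Examples are integral functionals $\int g(u)\,d\lambda$, Lorentz norms, law-invariant risk measures, and constraints on the histogram of $u$.

Let $\bar u$ be stationary and set $w=-F'(\bar u)$. For a class of convex integrands $g$, D. and G. Wachsmuth [15] found the weak-⋆ second subderivative of $G$ on $\mathcal M(\Omega)=C_0(\Omega)^\star$. It is the sum of a volume integral and a surface integral. If $\nabla w\ne0$ a.e., the two can be combined into
$$G''(\bar u,w;h)=\int_\Omega\Big(\frac{dh}{d\nu}\Big)^2d\nu,\qquad \nu=\frac{|D\bar u|}{|\nabla w|}.\tag{1.1}$$
The integrand $g$ no longer appears. This raises a question: *is the curvature (1.1) caused by the integral structure of $G$, or merely by its symmetry?*

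Let $Ph$ be the average of $h$ over the level sets of $w$. Under conditions on these level sets, we prove that every rearrangement-invariant $G$ satisfies
$$G''(\bar u,w;h)=\int_\Omega\Big(\frac{d(h-Ph)}{d\nu}\Big)^2d\nu+G''(\bar u,w;Ph).\tag{1.2}$$
The first term is the curvature of the set of rearrangements of $\bar u$, and it is the same for all $G$. The second term is determined by monotone functions of one variable. Neither convexity nor lower semicontinuity of $G$ is needed.

We now compare this with the literature.

Second-order conditions posed on measures carried by the switching set go back to [3]. The curvature of the box constraint was identified in [5], and [15] extended it to convex integrands. Subsequent papers treat the total variation norm of measures [17] and the differentiability of the signum function [16]. These computations use the pointwise structure of the functional.

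For a single class of rearrangements, the quadratic form in (1.2) is known from Arnold's second variation in hydrodynamics [1, Chapter II]. It was turned into nonlinear stability results for vortex patches in [18, 14] and for smooth profiles in [19, 10]. Quadratic growth in $L^1$ for volume-constrained bang-bang problems is derived from the shape Hessian in [4]. The projection onto functions of $w$ appears in the derivative of the rearrangement map [11], and in the second derivative of the reduced functional of stellar dynamics [8]. Our Lemma 4.1 is a variant of the rearrangement inequality of [7].

In finite dimensions, analogues of (1.2) are known for orthogonally invariant matrix functions [9, 6]. We are not aware of such a result for rearrangement-invariant functionals.

From [15] we take the idea of differentiating a pre-conjugate on $C_0(\Omega)$. The new difficulty is that a competitor $u$ need not be a rearrangement of $\bar u$. Its distribution is controlled only in $L^1$, and it may have new jumps or concentrate. We therefore expand the support functions of all nearby rearrangement classes simultaneously.

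Section 2 fixes the assumptions, and Section 3 contains this expansion. The main results are Theorem 4.3 (splitting of $G''$) and Theorem 4.6 (no-gap conditions). Section 5 presents three applications.

## 2 Rearrangements and standing assumptions

We write $u\sim v$ if $u$ and $v$ have the same distribution. The nondecreasing rearrangement of $u$ on $(0,\lambda(\Omega))$ is $u^*$. The functional $G$ is rearrangement invariant and is extended by $+\infty$ to $\mathcal M(\Omega)$.

Throughout, we fix $\bar u\in\operatorname{dom}G\cap L^\infty(\lambda)$ and a function $w\in C_0(\Omega)$ **whose level sets are null sets**. We set
$$R(u):=G(u)-G(\bar u)-\langle w,u-\bar u\rangle .$$
As in [15, Definition 2.2], the weak-⋆ second subderivative is
$$G''(h):=G''(\bar u,w;h):=\inf\Big\{\liminf_{k\to\infty}\frac{R(\bar u+t_kh_k)}{t_k^2/2}\ \Big|\ t_k\searrow0,\ h_k\overset\star\rightharpoonup h\Big\}.$$
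We call $G$ weakly-⋆ twice epi-differentiable if, for every $h$ and every $t_k\searrow0$, this value is attained as a limit for some $h_k\overset\star\rightharpoonup h$.

Let $\mu:=w_\#\lambda$, $w_-:=\inf w$ and $w_+:=\sup w$. The measure $\mu$ has no atoms. Its support is $[w_-,w_+]$, because the extension of $w$ by zero is continuous on $\mathbb R^d$. Hence, for $u\in L^1(\lambda)$ and $s\in\mathbb R$, there is a unique $\tau_u(s)\in[w_-,w_+]$ with
$$\lambda(\{w>\tau_u(s)\})=\lambda(\{u>s\}).$$
Let $u^\sharp\sim u$ be the function with superlevel sets $\{w>\tau_u(s)\}$. The cone
$$\mathcal C:=\{u\in L^1(\lambda)\mid u=u^\sharp\}$$
consists of the nondecreasing functions of $w$. The map $u\mapsto u^*$ identifies it isometrically with the nondecreasing functions in $L^1(0,\lambda(\Omega))$.

The layer-cake formula $u-v=\int_{\mathbb R}(\chi_{\{u>s\}}-\chi_{\{v>s\}})\,ds$ gives
$$\|u^\sharp-v^\sharp\|_1=\int_{\mathbb R}|\lambda(\{u>s\})-\lambda(\{v>s\})|\,ds\le\|u-v\|_1 .\tag{2.1}$$
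It also represents the deficit in the Hardy–Littlewood inequality:
$$\mathcal D(u):=\langle w,u^\sharp-u\rangle=\int_{\mathbb R}\mathcal D_s(u)\,ds,\qquad \mathcal D_s(u):=\int_{\{u>s\}\triangle\{u^\sharp>s\}}|w-\tau_u(s)|\,d\lambda .$$
The invariance of $G$ enters through the identity
$$R(u)=\mathcal D(u)+R(u^\sharp).\tag{2.2}$$

We call $w$ a *proximal subgradient* if $R(u)\ge-C\|u-\bar u\|_1^2$ for all $u$ near $\bar u$ in $L^1(\lambda)$.

**Lemma 2.1.** *If $w$ is a proximal subgradient, then $\bar u\in\mathcal C$.*

*Proof.* Suppose not. Then there are $s,\tau\in\mathbb R$ and $\eta>0$ such that $\{\bar u\ge s+\eta,\ w\le\tau-\eta\}$ and $\{\bar u\le s,\ w>\tau\}$ both have positive measure. Choose a subset of measure $\delta$ in each. Exchange the values of $\bar u$ on these subsets by a measure-preserving bijection. The result $u\sim\bar u$ satisfies $\|u-\bar u\|_1\le C\delta$ and $R(u)\le-\eta^2\delta$. This is a contradiction for small $\delta$. ∎

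From now on, we assume $\bar u=\phi(w)$ with $\phi$ nondecreasing on $(w_-,w_+)$. We put $S:=(\operatorname{ess\,inf}\bar u,\operatorname{ess\,sup}\bar u)$ and $\bar\tau:=\tau_{\bar u}$. The Stieltjes measure $\rho:=d\phi$ on $(w_-,w_+)$ is the image of the Lebesgue measure on $S$ under $\bar\tau$.

For $N\in\mathbb N$ and $\varepsilon>0$, let
$$\kappa_{N,\varepsilon}(\tau):=\frac1\varepsilon\sup\big\{\mu(I)\ \big|\ I\text{ a closed interval},\ |I|\le2\varepsilon,\ \mu(\operatorname{conv}(I\cup\{\tau\}))\le N\mu(I)\big\}.$$
For $\tau\in(w_-,w_+)$ we have
$$\lambda(\{|w-\tau|\le\varepsilon\})\le\varepsilon\,\kappa_{1,\varepsilon}(\tau)\le\lambda(\{|w-\tau|\le2\varepsilon\}).\tag{2.3}$$
Thus (A2) below is an integrated version of the usual structural assumption.

**Assumption 2.2 (in force in Sections 3 and 4).**

- **(A1)** We have $\rho(\{0\})=0$. For $\rho$-a.e. $\tau$, there is $\sigma_\tau\in\mathcal M(\Omega)\setminus\{0\}$ such that
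$$\varepsilon^{-1}\big(\chi_{\{w>\tau-\varepsilon\}}-\chi_{\{w>\tau\}}\big)\overset\star\rightharpoonup\sigma_\tau$$
as $\varepsilon\to0$ from either side.
- **(A2)** For every $N$, the family $(\kappa_{N,\varepsilon})_{\varepsilon>0}$ is bounded and equi-integrable in $L^1(\rho)$.
- **(A3)** Either $u\le\operatorname{ess\,sup}\bar u$ for all $u\in\operatorname{dom}G$, or $w$ has a unique maximizer in the one-point compactification of $\Omega$. The analogous alternative holds for lower bounds and minimizers.

The measure $\sigma_\tau$ is nonnegative and is carried by $\{w=\tau\}$. We define
$$m(\tau):=\sigma_\tau(\Omega),\qquad\nu:=\int\sigma_\tau\,d\rho(\tau),\qquad\bar z(\tau):=\frac1{m(\tau)}\int z\,d\sigma_\tau,\qquad Ez:=\bar z\circ w.$$
By (2.3) and Fatou's lemma, $\nu$ is finite. The operator $E$ is the orthogonal projection of $L^2(\nu)$ onto the functions of $w$. Finally, we set
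$$\mathcal T:=\{f\nu\mid f\in L^2(\nu),\ Ef=0\},\qquad Q(f\nu):=\int f^2\,d\nu,$$
and $Q:=+\infty$ outside $\mathcal T$. None of these objects depends on $G$.

Critical points of $w$ are allowed in Assumption 2.2.

**Lemma 2.3.** *Let $d\ge2$ and $\rho(\{0\})=0$, and let $w$ extend to a function in $C^1(\mathbb R^d)$. Suppose that every critical point $x\in\bar\Omega$ with $w(x)\in\operatorname{supp}\rho$ lies in $\Omega$, and that $w$ is $C^2$ near $x$ with invertible Hessian. If $d=2$, suppose also that $\log|\cdot-w(x)|\in L^1(\rho)$ for these $x$. Then (A1) and (A2) hold, with*
$$\sigma_\tau=|\nabla w|^{-1}\mathcal H^{d-1}|_{\{w=\tau,\ \nabla w\neq 0\}}.\tag{2.4}$$

*Proof.* These critical points are finite in number. Let $\Sigma$ be the set of their values. Choose a compact neighborhood $V$ of $\operatorname{supp}\rho$ over which there are no further critical points. For $\tau\in V$, define $\sigma_\tau$ by (2.4).

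Away from the critical points, $\sigma_\tau$ is bounded and weak-⋆ continuous in $\tau$ by the inverse function theorem. Consider an annulus $r\le|y-x|\le2r$ around a critical point $x$. Rescaling shows that its $\sigma_\tau$-measure is at most $Cr^{d-2}$, and is zero if $|\tau-w(x)|>Cr^2$. Summation over dyadic $r$ gives the following.

- If $d\ge3$, then $\sigma_\tau$ is weak-⋆ continuous on $V$, and $m$ is bounded there.
- If $d=2$, then $\sigma_\tau$ is weak-⋆ continuous on $V\setminus\Sigma$, and $m\le C\Lambda$. Here $\Lambda:=1-\log\delta$ and $\delta(\tau):=\min\{1,\operatorname{dist}(\tau,\Sigma)\}$.

For $0\ne\tau\in(w_-,w_+)$, the set $\{w=\tau\}$ contains the boundary of a nonempty bounded open set. Hence $\sigma_\tau\ne0$, and the coarea formula yields (A1).

For (A2), let $\tau\in\operatorname{supp}\rho$. Let $I\subset[w_-,w_+]$ be admissible for $\kappa_{N,\varepsilon}(\tau)$, and put $\hat I:=\operatorname{conv}(I\cup\{\tau\})$. It suffices to bound $\mu(I)/|I|$ by a $\rho$-integrable function of $\tau$.

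If $\hat I\not\subset V$, then $\mu(\hat I)$ is bounded from below, and hence so are $\mu(I)$ and $|I|$. If $\hat I\subset V$ and $d\ge3$, we use the bound on $m$.

Let $\hat I\subset V$ and $d=2$. If $|\hat I|\le\delta(\tau)/2$, then $m\le C\Lambda(\tau)$ on $I$. Otherwise $\mu(\hat I)\ge c\,\delta(\tau)^2$, since the zero extension of $w$ is Lipschitz. Together with $\mu(I)\le C|I|^{1/2}$, this gives $|I|\ge c_N\delta(\tau)^4$. Therefore
$$\mu(I)/|I|\le C\big(1+\log^+(1/|I|)\big)\le C_N\Lambda(\tau).\qquad∎$$

For example, let $d\ge3$ and let $w$ be a positive Morse function with a unique maximizer and $\nabla w\neq0$ on $\partial\Omega$. Then Assumption 2.2 holds for every $G$ and every bounded nondecreasing $\phi$.

## 3 Second-order derivatives of support functions over continuous functions

The support function of the rearrangement class of $v\in L^1(\lambda)$ is
$$J_v(y):=\max_{u\sim v}\,\langle y,u\rangle,\qquad y\in C_0(\Omega).$$
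By Ryff's theorem [13], every integrable $y$ can be written as $y^*\circ\pi$ with a measure-preserving map $\pi\colon\Omega\to(0,\lambda(\Omega))$. The maximum is attained at $v^*\circ\pi$, which we call a *rearrangement of $v$ along $y$*. Up to null sets, each of its superlevel sets lies between $\{y>c\}$ and $\{y\ge c\}$ for some $c$.

We call a sequence $(t_k,v_k)$ *admissible* if, for some $M$,
$$t_k\searrow0,\qquad v_k\in\mathcal C\cap\operatorname{dom}G,\qquad\|v_k-\bar u\|_1\le Mt_k .$$
We will show that the second-order behaviour of $J_{v_k}$ at scale $t_k$ does not depend on $v_k$.

### 3.1 Difference quotients of maximizers

We begin with a single level set.

**Lemma 3.1.** *Let the limit in (A1) exist at $\tau\ne0$. Let $t_k\searrow0$, and let $\zeta_k\to\zeta$ uniformly, where $\zeta$ is bounded and continuous. If*
$$\{w+t_k\zeta_k>\tau\}\subset A_k\subset\{w+t_k\zeta_k\ge\tau\},$$
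*then*
$$\frac1{t_k}\int\psi\,(\chi_{A_k}-\chi_{\{w>\tau\}})\,d\lambda\to\int\psi\zeta\,d\sigma_\tau\qquad\forall\psi\in C(\Omega).$$

*Proof.* For large $k$, the integrand vanishes outside the compact set $\{|w-\tau|\le|\tau|/2\}$. We may therefore take $0\le\psi\in C_c(\Omega)$. If $\alpha<\zeta<\beta$ on $\operatorname{supp}\psi$, then eventually
$$\psi\chi_{\{w>\tau-t_k\alpha\}}\le\psi\chi_{A_k}\le\psi\chi_{\{w>\tau-t_k\beta\}}.$$
By (A1), all cluster points of the quotient lie between $\alpha\int\psi\,d\sigma_\tau$ and $\beta\int\psi\,d\sigma_\tau$. A partition of unity makes $\beta-\alpha$ arbitrarily small. ∎

**Theorem 3.2.** *Let $(t_k,v_k)$ be admissible and $z\in C_0(\Omega)$. Let $u_k$ be a rearrangement of $v_k$ along $w+t_kz$. Then*
$$\frac{u_k-v_k}{t_k}\overset\star\rightharpoonup(z-Ez)\,\nu .$$

*Proof.* We may assume $r:=\|z\|_\infty>0$. Write $\tau_k:=\tau_{v_k}$ and
$$A_k(s):=\{u_k>s\},\qquad B_k(s):=\{v_k>s\}=\{w>\tau_k(s)\}.$$
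These sets have equal measure, and
$$\{w+t_kz>\tau_k(s)+t_kr\}\subset B_k(s)\subset\{w+t_kz\ge\tau_k(s)-t_kr\}.$$
Hence there is a number $c_k(s)$ with $|c_k(s)-\tau_k(s)|\le t_kr$ and
$$\{w+t_kz>c_k(s)\}\subset A_k(s)\subset\{w+t_kz\ge c_k(s)\}.$$
Define
$$b_k(s):=\frac{\chi_{A_k(s)}-\chi_{B_k(s)}}{t_k},\qquad a_k(s):=\frac{|\lambda(B_k(s))-\lambda(\{\bar u>s\})|}{t_k}.$$
By (2.1), $\int_{\mathbb R}a_k\,ds\le M$. The function $b_k(s)$ has integral zero. It vanishes outside $w^{-1}(I_k(s))$, where
$$I_k(s):=[\tau_k(s)-2t_kr,\ \tau_k(s)+2t_kr].$$
In particular,
$$\|b_k(s)\|_1\le\mu(I_k(s))/t_k .\tag{3.1}$$
Fix $\psi\in C_0(\Omega)$ and set $f_k(s):=\langle\psi,b_k(s)\rangle$. We have to find the limit of
$$\int_{\mathbb R}f_k\,ds=\langle\psi,u_k-v_k\rangle/t_k .$$

*Step 1: convergence in measure on $S$.* Let $s\in S$ be such that $\tau:=\bar\tau(s)$ is nonzero and (A1) holds at $\tau$. This is true for a.e. $s\in S$. Consider a subsequence on which $a_k(s)$ is bounded.

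The homeomorphism $\tau'\mapsto\lambda(\{w>\tau'\})$ has derivative $-m(\tau)<0$ at $\tau$. Therefore $(\tau_k(s)-\tau)/t_k$ and $(c_k(s)-\tau)/t_k$ are bounded. Along a further subsequence, they converge to some $\theta$ and $\theta'$.

Lemma 3.1, applied to $A_k(s)$ and $B_k(s)$, shows that $b_k(s)$ converges to $(z-\theta'+\theta)\sigma_\tau$ against all continuous functions. Testing with the constant $1$ gives $\theta'-\theta=\bar z(\tau)$. The limit is thus independent of the subsequence. With
$$f(s):=\int\psi\,(z-Ez)\,d\sigma_{\bar\tau(s)},$$
we obtain $(f_k-f)\chi_{\{a_k\le L\}}\to0$ a.e. on $S$ for every $L$. The set $\{a_k>L\}$ has measure at most $M/L$. Hence $f_k\to f$ in measure on $S$.

*Step 2: equi-integrability on $S$.* We have
$$\mu\big(\operatorname{conv}(I_k(s)\cup\{\bar\tau(s)\})\big)\le\mu(I_k(s))+t_ka_k(s).$$
Fix $N$. Either $\mu(I_k(s))\le t_ka_k(s)/N$, or $I_k(s)$ is admissible for $\kappa_{N+1,2t_kr}(\bar\tau(s))$. In both cases, (3.1) gives
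$$\|b_k(s)\|_1\le\frac{a_k(s)}N+2r\,\kappa_{N+1,2t_kr}(\bar\tau(s)).$$
The first term has integral at most $M/N$, and the second is equi-integrable by (A2). Since $N$ is arbitrary, $(f_k)$ is equi-integrable on $S$. Vitali's theorem yields
$$\int_Sf_k\,ds\to\int\psi\,(z-Ez)\,d\nu .$$

*Step 3: the layers outside $S$.* We treat $s>\bar s:=\operatorname{ess\,sup}\bar u$. The lower layers are handled by passing to complements.

Under the first alternative of (A3), $b_k(s)=0$. Assume the second alternative. Both $A_k(s)$ and $B_k(s)$ have measure $t_ka_k(s)$. Fix $\eta>0$ and take $k$ with $2t_kr\le\eta$.

If $\tau_k(s)\ge w_+-\eta$, then $b_k(s)$ vanishes outside $U_\eta:=\{w\ge w_+-2\eta\}$. Since its integral is zero,
$$|f_k(s)|\le a_k(s)\operatorname{osc}_{U_\eta}\psi .$$

If $\tau_k(s)<w_+-\eta$, then $t_ka_k(s)\ge c_\eta:=\lambda(\{w>w_+-\eta\})>0$. Now (3.1) gives
$$|f_k(s)|\le a_k(s)\,\frac{\|\psi\|_\infty}{c_\eta}\sup_{|I|\le4t_kr}\mu(I).$$
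The supremum tends to zero because $\mu$ has no atoms.

Altogether,
$$\limsup_{k\to\infty}\int_{\bar s}^\infty|f_k|\,ds\le M\operatorname{osc}_{U_\eta}\psi .$$
By (A3), the right-hand side tends to zero as $\eta\searrow0$. ∎

**Remark 3.3.** If $v_k=\bar u$ for all $k$, then $\bar\tau(s)\in I_k(s)$ and Step 3 is void. Consequently, if $\operatorname{dom}G$ is a single rearrangement class, all results of Sections 3 and 4 need only (A1) and the case $N=1$ of (A2).

### 3.2 Second-order expansion

**Corollary 3.4.** *In the situation of Theorem 3.2, let*
$$\Psi_k(z):=\frac{J_{v_k}(w+t_kz)-\langle w+t_kz,v_k\rangle}{t_k^2}.$$
*Then both $\Psi_k(z)$ and $\mathcal D(u_k)/t_k^2$ converge to $\frac12\int(z-Ez)^2\,d\nu$.*

*Proof.* For $\theta\in[0,1]$, let $u_k^\theta$ be a rearrangement of $v_k$ along $w+t_k\theta z$. The convex function $\theta\mapsto\Psi_k(\theta z)$ vanishes at $0$ and has the subgradient $\langle z,u_k^\theta-v_k\rangle/t_k$ at $\theta$.

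These subgradients are nonnegative and nondecreasing in $\theta$. By Theorem 3.2, they converge to $\theta\int(z-Ez)^2d\nu$. Integration over $[0,1]$ and dominated convergence give the limit of $\Psi_k(z)$. The other limit follows from
$$\mathcal D(u_k)/t_k^2=\langle z,u_k-v_k\rangle/t_k-\Psi_k(z).\qquad∎$$

## 4 Second-order derivatives of invariant functionals over measures

### 4.1 An ascent lemma

**Lemma 4.1.** *Let $K:=\sup_{\varepsilon>0}\int\kappa_{1,\varepsilon}\,d\rho$. Then*
$$\|u-u^\sharp\|_1\le2\|u^\sharp-\bar u\|_1+4\sqrt{K\,\mathcal D(u)}\qquad\forall u\in L^1(\lambda).$$

*Proof.* The sets $\{u>s\}\setminus\{u^\sharp>s\}$ and $\{u^\sharp>s\}\setminus\{u>s\}$ have the same measure $\delta(s)$, and $\|u-u^\sharp\|_1=2\int\delta\,ds$. Put $a(s):=|\lambda(\{u>s\})-\lambda(\{\bar u>s\})|$. For a.e. $s\notin S$ we have $\delta(s)\le a(s)$.

Let $s\in S$ and $\varepsilon>0$, and suppose $\tau_u(s)\ge\bar\tau(s)$. The first of the two sets is contained in $\{w\le\tau_u(s)\}$. Cutting it at the levels $\bar\tau(s)$ and $\bar\tau(s)-\varepsilon$ of $w$, we find
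$$\delta(s)\le a(s)+\varepsilon\,\kappa_{1,\varepsilon}(\bar\tau(s))+\mathcal D_s(u)/\varepsilon .$$
If $\tau_u(s)<\bar\tau(s)$, the second set gives the same bound. It remains to integrate over $s$ and to optimize $\varepsilon$. ∎

### 4.2 Curvature of rearrangement classes

**Theorem 4.2.** *Let $(t_k,v_k)$ be admissible.*

*(i) If $u_k\sim v_k$ and $(u_k-v_k)/t_k\overset\star\rightharpoonup h$, then $\liminf_k2\mathcal D(u_k)/t_k^2\ge Q(h)$.*

*(ii) For every $h\in\mathcal T$, there are $u_k\sim v_k$ with $(u_k-v_k)/t_k\overset\star\rightharpoonup h$ and $2\mathcal D(u_k)/t_k^2\to Q(h)$.*

*Proof.* (i) Let $z\in C_0(\Omega)$. The definition of $J_{v_k}$ gives
$$\mathcal D(u_k)/t_k^2\ge\langle z,u_k-v_k\rangle/t_k-\Psi_k(z).$$
By Corollary 3.4,
$$\liminf_{k\to\infty}\frac{\mathcal D(u_k)}{t_k^2}\ge\sup_{z\in C_0(\Omega)}\Big(\langle z,h\rangle-\frac12\|z-Ez\|_{L^2(\nu)}^2\Big).$$
Suppose that the supremum is finite. Then $|\langle z,h\rangle|\le C\|z-Ez\|_{L^2(\nu)}$. The functions $z-Ez$ are dense in $\ker E$, so the Riesz theorem provides $f\in\ker E$ with $h=f\nu$. The supremum then equals $\frac12\int f^2d\nu$.

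(ii) For $h=(z-Ez)\nu$, this is Theorem 3.2 together with Corollary 3.4. For a general $h=f\nu$, choose $z_n\in C_0(\Omega)$ with $z_n-Ez_n\to f$ in $L^2(\nu)$. Let $(u_k^n)_k$ be the associated sequences.

By Lemma 4.1, $\limsup_k\|u_k^n-v_k\|_1/t_k$ is bounded independently of $n$. The weak-⋆ topology is metrizable on bounded sets, so a diagonal sequence has the required properties. ∎

### 4.3 Splitting of the second subderivative

Let $G_{\mathcal C}$ be equal to $G$ on $\mathcal C$ and to $+\infty$ elsewhere. Its second subderivative at $\bar u$ for $w$ is denoted by $G_{\mathcal C}''$.

**Theorem 4.3 (splitting of $G''$).** *Let $w$ be a proximal subgradient. Then*
$$G''(h)=\inf_{h_1\in\mathcal T}\big(Q(h_1)+G_{\mathcal C}''(h-h_1)\big)\qquad\forall h\in\mathcal M(\Omega).$$

*Proof.* "$\ge$": Let $t_k\searrow0$ and $u_k=\bar u+t_kh_k$ with $h_k\overset\star\rightharpoonup h$. We may assume that $u_k\in\operatorname{dom}G$ and $2R(u_k)/t_k^2\to\ell<\infty$.

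Set $v_k:=u_k^\sharp$. By (2.1), the sequence $(t_k,v_k)$ is admissible. Along a subsequence, $(v_k-\bar u)/t_k\overset\star\rightharpoonup h_2$. Since $w$ is a proximal subgradient, $R(v_k)/t_k^2$ is bounded from below. Thus (2.2) and Theorem 4.2(i) imply that $h_1:=h-h_2$ lies in $\mathcal T$ and that
$$\ell\ge Q(h_1)+G_{\mathcal C}''(h_2).$$

"$\le$": Let $h_1\in\mathcal T$ and $\ell>G''_{\mathcal C}(h-h_1)$. There is an admissible sequence with $(v_k-\bar u)/t_k\overset\star\rightharpoonup h-h_1$ and $2R(v_k)/t_k^2\le\ell$. Take $u_k\sim v_k$ from Theorem 4.2(ii) for the direction $h_1$. Then $(u_k-\bar u)/t_k\overset\star\rightharpoonup h$, and (2.2) gives $G''(h)\le Q(h_1)+\ell$. ∎

For smooth $w$, the infimum can be evaluated. Let $w\in C^1(\Omega)$, and let $\mathcal V\subset(w_-,w_+)$ be the open set of nonzero regular values. On $\mathcal V$, the measure $\sigma_\tau$ is given by (2.4) and is weak-⋆ continuous in $\tau$. We define a projection $P$ on $\mathcal M(\Omega)$ by
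$$Ph:=h|_{\Omega\setminus w^{-1}(\mathcal V)}+\int_{\mathcal V}\frac{\sigma_\tau}{m(\tau)}\,d(w_\#h)(\tau).$$

**Corollary 4.4.** *Let $w\in C^1(\Omega)$ be a proximal subgradient, and let $\rho$ be concentrated on $\mathcal V$. Then $\nu=|D\bar u|/|\nabla w|$ and $G''(Ph)=G''_{\mathcal C}(Ph)$. Moreover,*
$$G''(h)=\begin{cases}Q(h-Ph)+G''(Ph)&\text{if }h-Ph\in\mathcal T,\\+\infty&\text{otherwise.}\end{cases}$$
*If $G_{\mathcal C}$ is weakly-⋆ twice epi-differentiable, then so is $G$.*

*Proof.* The expression for $\nu$ is the coarea formula for $\bar u$.

Let $z\in C_c(w^{-1}(\mathcal V))$. Then $Ez$ belongs to the same space, and $\langle z,Ph\rangle=\langle Ez,h\rangle$. By the coarea formula, $z-Ez$ annihilates every integrable function of $w$. Hence $G''_{\mathcal C}(h_2)<\infty$ implies $Ph_2=h_2$.

On the other hand, $P=0$ on $\mathcal T$. Thus only $h_1=h-Ph$ can contribute to the infimum in Theorem 4.3, which proves both formulas. The last claim holds because the recovery sequence in Theorem 4.3 uses the same step sizes $t_k$ as the one for $G_{\mathcal C}$. ∎

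Condition (A3) cannot be omitted, even if $G$ is convex and Lipschitz continuous on $L^1(\lambda)$.

**Example 4.5.** Let $\Omega$ and $w$ be invariant under a reflection that exchanges two maximizers $x_1\ne x_2$ in $\Omega$. Take $\bar u=0$ and
$$G(u):=\langle w,u^\sharp\rangle=\max_{y\sim w}\,\langle y,u\rangle .$$
Then $R=\mathcal D$, $\rho=0$ and $\mathcal T=\{0\}$.

Let $h_k$ be the normalized indicator functions of balls shrinking to $x_1$ on which $w\ge w_+-t_k^2$. Then $0\le R(t_kh_k)\le t_k^3$, so $G''(\delta_{x_1})=0$. All elements of $\mathcal C$ are symmetric, however, so $G''_{\mathcal C}(\delta_{x_1})=+\infty$.

### 4.4 No-gap conditions for quadratic growth

We impose on $F\colon\operatorname{dom}G\to\mathbb R$ the differentiability conditions used in [15]. That is, $F'(\bar u)=-w$, the quadratic form $h\mapsto F''(\bar u)h^2$ is sequentially weak-⋆ continuous on $\mathcal M(\Omega)$, and
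$$F(\bar u+t_kh_k)=F(\bar u)-t_k\langle w,h_k\rangle+\tfrac12t_k^2F''(\bar u)h_k^2+o(t_k^2)$$
whenever $t_k\searrow0$, $h_k\overset\star\rightharpoonup h$ and $\bar u+t_kh_k\in\operatorname{dom}G$.

At a local minimizer, this expansion makes $w$ a proximal subgradient. By Lemma 2.1, our standing assumption $\bar u\in\mathcal C$ is therefore a necessary optimality condition.

**Theorem 4.6 (no-gap conditions for invariant functionals).** *There are $c,\varepsilon>0$ with*
$$\Phi(u)\ge\Phi(\bar u)+\frac c2\|u-\bar u\|_1^2\qquad\text{whenever }\|u-\bar u\|_1\le\varepsilon\tag{4.1}$$
*if and only if the following two conditions hold.*

*(a) An inequality of the form (4.1) holds for $u\in\mathcal C$.*

*(b) For all $h_1\in\mathcal T\setminus\{0\}$ and $h_2\in\mathcal M(\Omega)$,*
$$F''(\bar u)(h_1+h_2)^2+Q(h_1)+G_{\mathcal C}''(h_2)>0 .$$

*At every local minimizer, (b) holds with "$\ge$".*

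*Proof.* Let $(t_k,v_k)$ be admissible and $u_k\sim v_k$. Suppose that $(u_k-v_k)/t_k\overset\star\rightharpoonup h_1$ and $(v_k-\bar u)/t_k\overset\star\rightharpoonup h_2$. Then (2.2) gives
$$\frac{\Phi(u_k)-\Phi(\bar u)}{t_k^2/2}=F''(\bar u)(h_1+h_2)^2+\frac{\mathcal D(u_k)}{t_k^2/2}+\frac{R(v_k)}{t_k^2/2}+o(1).\tag{4.2}$$

Assume (4.1) with $c\ge0$, and insert the recovery sequences from the proof of Theorem 4.3. By (2.1), $\|u_k-v_k\|_1\le2\|u_k-\bar u\|_1$. Hence the left-hand side of (b) is at least $\frac c4\|h_1\|_{\mathcal M}^2$. This proves the necessity statements.

Now assume (a) and (b), and suppose that (4.1) fails. Then there are $u_k\in\operatorname{dom}G$ with $t_k:=\|u_k-\bar u\|_1\searrow0$ such that the left-hand side of (4.2) has a nonpositive upper limit. Put $v_k:=u_k^\sharp$ and pass to a subsequence for which $h_1$ and $h_2$ exist. Condition (a) gives, for some $c>0$,
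$$\frac{R(v_k)}{t_k^2/2}\ge c\,\frac{\|v_k-\bar u\|_1^2}{t_k^2}-F''(\bar u)h_2^2+o(1).\tag{4.3}$$
Thus $\mathcal D(u_k)/t_k^2$ is bounded, and $h_1\in\mathcal T$ by Theorem 4.2(i).

If $h_1\ne0$, passing to the limit in (4.2) contradicts (b). If $h_1=0$, then (4.2) and (4.3) imply $\mathcal D(u_k)=o(t_k^2)$ and $\|v_k-\bar u\|_1=o(t_k)$. Lemma 4.1 then gives $\|u_k-\bar u\|_1=o(t_k)$, which contradicts the definition of $t_k$. ∎

The symmetry alone limits the growth constant.

**Corollary 4.7.** *If $\sigma_\tau$ has no atoms for $\rho$-a.e. $\tau$, then (4.1) implies $c\,\nu(\Omega)\le1$.*

*Proof.* Taking $v_k=\bar u$ in (4.2) shows that $F''(\bar u)h^2+Q(h)\ge c\|h\|_{\mathcal M}^2$ on $\mathcal T$. Choose a Borel isomorphism $\iota\colon\Omega\to(0,1)$ and set
$$\Theta(x):=\sigma_{w(x)}(\{\iota\le\iota(x)\})/m(w(x)).$$
This function is uniformly distributed under almost every $\sigma_\tau/m(\tau)$. Composing it with the Rademacher functions gives an orthogonal sequence $f_n\in\ker E$ with $|f_n|=1$.

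The measures $h_n:=f_n\nu$ satisfy $h_n\overset\star\rightharpoonup0$ and $Q(h_n)=\|h_n\|_{\mathcal M}=\nu(\Omega)$. In the limit we obtain $\nu(\Omega)\ge c\,\nu(\Omega)^2$. ∎

## 5 Applications

### 5.1 Application to rank-dependent costs

Let $g$ be convex and continuous on $[u_a,u_b]$, and $+\infty$ elsewhere. For $\alpha\in C^1([0,\lambda(\Omega)])$, consider
$$G(u):=\int_\Omega g(u)\,d\lambda+\int_0^{\lambda(\Omega)}\alpha(p)\,u^*(p)\,dp .$$
For increasing $\alpha\geq 0$, the second term is a multiple of a spectral risk measure. For decreasing $\alpha$, it is concave. Put $p(\tau):=\lambda(\{w<\tau\})$ and $\beta(\tau):=\tau-\alpha(p(\tau))$.

**Proposition 5.1.** *Let (A1) hold, let $\mu$ have a bounded density, and let $S=(u_a,u_b)$. Assume that $\beta(w)\in\partial g(\bar u)$ a.e. and that $\beta(\tau)-c\tau$ is nondecreasing for some $c>0$. Then, for $f\in L^2(\nu)$,*
$$G''(f\nu)=\int f^2\,d\nu-\int\alpha'(p(\tau))\Big(\int f\,d\sigma_\tau\Big)^2d\rho(\tau).$$
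*On all other measures, $G''=+\infty$.*

*Proof.* Conditions (A2) and (A3) are clear. If $g$ is differentiable at $s\in S$, the subgradient inclusion forces $g'(s)=\beta(\bar\tau(s))$. For $v\in\mathcal C\cap\operatorname{dom}G$, we thus have
$$R(v)=\int_S\int_\Omega\big(\beta(\bar\tau(s))-\beta(w)\big)\big(\chi_{\{v>s\}}-\chi_{\{\bar u>s\}}\big)\,d\lambda\,ds\ge0.\tag{5.1}$$
By (2.2), $w$ is a proximal subgradient.

Let $z\in C_0(\Omega)$ and write $\tau_v(s)=\bar\tau(s)-t\theta(s)$. Then
$$\frac{\langle z,v-\bar u\rangle}t-\frac{R(v)}{t^2}=\int_Sq_t(\bar\tau(s),\theta(s))\,ds,$$
where
$$q_t(\tau,\theta):=\frac1t\int\big(\chi_{\{w>\tau-t\theta\}}-\chi_{\{w>\tau\}}\big)\Big(z+\frac{\beta(w)-\beta(\tau)}t\Big)d\lambda .$$
The maximum of $q_t(\tau,\cdot)$ is attained in the range $|\theta|\le\|z\|_\infty/c$, on which $q_t$ is uniformly bounded. For $\rho$-a.e. $\tau$, (A1) shows that, uniformly in this range,
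$$q_t(\tau,\theta)\to m(\tau)\big(\theta\bar z(\tau)-\tfrac12\beta'(\tau)\theta^2\big),\qquad\beta'(\tau)=1-\alpha'(p(\tau))\,m(\tau).$$
Dominated convergence gives
$$\tfrac12G_{\mathcal C}''(h)\ge\langle z,h\rangle-\tfrac12\int\frac{(Ez)^2}{\beta'(w)}\,d\nu .$$
As in Theorem 4.2(i), finiteness of $G''_{\mathcal C}(h)$ implies that $h=\zeta(w)\nu$ for some function $\zeta$, and that
$$G_{\mathcal C}''(h)\ge\int\beta'(w)\,\zeta(w)^2\,d\nu .$$

For $\zeta\in C_c^1((w_-,w_+))$, define $v_t\in\mathcal C$ for small $t$ by $\tau_{v_t}=\bar\tau-t\,\zeta\circ\bar\tau$. By (5.1) and dominated convergence, $v_t$ attains this lower bound in the limit. Moreover, $(v_t-\bar u)/t\overset\star\rightharpoonup\zeta(w)\nu$ with convergence of the norms. A diagonal argument extends the equality to all $\zeta\in L^2(m\rho)$.

Theorem 4.3 now gives
$$G''(f\nu)=\int(f-Ef)^2+\beta'(w)(Ef)^2\,d\nu,$$
which is the asserted formula. ∎

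For $\alpha=0$ we recover (1.1). In general, each level set of $w$ contributes a non-local correction of rank one.

### 5.2 Application to a multi-bang problem with free levels

Fix $n\in\mathbb N$ and $\alpha>0$. Let $G(u):=\frac\alpha2\|u\|_2^2$ if $u$ takes at most $n$ values, and $G(u):=+\infty$ otherwise. The values themselves are not prescribed. For $n\ge2$, this functional is neither convex, nor local, nor weakly lower semicontinuous.

Let $\bar u=c_i$ on $A_i:=\{b_{i-1}<w<b_i\}$, where $c_1<\dots<c_n$ and $w_-=b_0<\dots<b_n=w_+$. We assume the first-order conditions
$$\alpha c_i\,\lambda(A_i)=\int_{A_i}w\,d\lambda\quad(1\le i\le n),\qquad b_i=\frac\alpha2(c_i+c_{i+1})\quad(1\le i<n).\tag{5.2}$$

**Proposition 5.2.** *Let $d\ge2$ and let (A3) hold. Suppose that $w$ extends to a function in $C^1(\mathbb R^d)$ and that $b_1,\dots,b_{n-1}\in\mathcal V$. Put $Z_i:=\{w=b_i\}$. Then $G''$ is finite exactly on the measures*
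$$h=\sum_{i=1}^n\gamma_i\chi_{A_i}\lambda+\sum_{i=1}^{n-1}y_i\,\mathcal H^{d-1}|_{Z_i},\qquad\gamma_i\in\mathbb R,\ y_i\in L^2(Z_i),$$
*and*
$$G''(h)=\alpha\sum_{i=1}^n\lambda(A_i)\gamma_i^2+\sum_{i=1}^{n-1}\int_{Z_i}\Big(\frac{|\nabla w|}{c_{i+1}-c_i}\,y_i^2+\alpha(\gamma_i+\gamma_{i+1})\,y_i\Big)d\mathcal H^{d-1}.$$
*For $F$ as in Section 4.4, the growth condition (4.1) is equivalent to $F''(\bar u)h^2+G''(h)>0$ for all $h\ne0$.*

*Proof.* Lemma 2.3 gives (A1) and (A2). A function $v\in\mathcal C\cap\operatorname{dom}G$ close to $\bar u$ takes exactly one value near each $c_i$. It is determined by these values and by the jump points $p_i$ of $v^*$. The distance of these $2n-1$ parameters from those of $\bar u$ is comparable to $\|v-\bar u\|_1$.

With $p_0=0$ and $p_n=\lambda(\Omega)$, the functional $R$ is given in these parameters, up to a constant, by
$$\sum_{i=1}^n\Big(\frac\alpha2c_i^2(p_i-p_{i-1})-c_i\int_{p_{i-1}}^{p_i}w^*\,dp\Big).$$
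This function is $C^2$ near the parameters of $\bar u$, where $(w^*)'(p_i)=1/m(b_i)$. Its gradient vanishes there by (5.2). Hence $w$ is a proximal subgradient, by (2.1) and (2.2).

A parameter direction $(\gamma,\dot p)$ corresponds to the measure
$$h_2=\sum_i\gamma_i\chi_{A_i}\lambda+\sum_iY_i\frac{\sigma_{b_i}}{m(b_i)},\qquad Y_i:=-(c_{i+1}-c_i)\dot p_i .$$
The Hessian in this direction is
$$G''_{\mathcal C}(h_2)=\alpha\sum_i\lambda(A_i)\gamma_i^2+\sum_i\Big(\frac{Y_i^2}{(c_{i+1}-c_i)m(b_i)}+\alpha(\gamma_i+\gamma_{i+1})Y_i\Big).$$
On all other measures, $G''_{\mathcal C}=+\infty$.

For $h$ as in the statement, $Ph=h_2$ with $Y_i=\int_{Z_i}y_i\,d\mathcal H^{d-1}$, and
$$Q(h-Ph)=\sum_i\frac1{c_{i+1}-c_i}\Big(\int_{Z_i}|\nabla w|\,y_i^2\,d\mathcal H^{d-1}-\frac{Y_i^2}{m(b_i)}\Big).$$
Corollary 4.4 yields the formula for $G''$.

Positivity of $F''(\bar u)+G''$ is necessary for (4.1) by the definition of $G''$ and the expansion of $F$. Conversely, it implies condition (b) of Theorem 4.6. It also implies (a), since the parameter space is finite-dimensional and $(\gamma,\dot p)\mapsto h_2$ is injective. ∎

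The last term of $G''$ couples the volume and surface parts of $h$. No such term occurs in (1.1).

### 5.3 Application to Arnold's stability criterion

Let $d\ge2$ and let $\partial\Omega$ be smooth. We maximize the energy
$$\mathcal E(u):=\tfrac12\|u\|_{H^{-1}}^2:=\tfrac12\langle(-\Delta)^{-1}u,u\rangle,$$
with Dirichlet boundary conditions, over all $u\sim\bar u$. Let $w:=(-\Delta)^{-1}\bar u$, and suppose that $\bar u=\phi(w)$ with $\phi$ bounded and nondecreasing. For $d=2$, such a function $\bar u$ is the vorticity of a steady Euler flow.

The form $\mathcal E''$ is unbounded on $\mathcal M(\Omega)$, so an additional compactness argument is needed.

**Theorem 5.3.** *Assume that $\nabla w\ne0$ a.e., and that $\phi$ is Lipschitz continuous near $0$ and near each critical value of $w$. Then $\mathcal T\subset H^{-1}(\Omega)$, and the following are equivalent.*

*(i) $Q(h)>\|h\|_{H^{-1}}^2$ for all $h\in\mathcal T\setminus\{0\}$.*

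*(ii) There are $c,\varepsilon>0$ such that $\mathcal E(u)\le\mathcal E(\bar u)-c\|u-\bar u\|_1^2$ for all $u\sim\bar u$ with $\|u-\bar u\|_1\le\varepsilon$.*

Away from these values, $\phi$ may have flat pieces, infinitely many jumps, and a Cantor part.

*Proof.* Choose an open neighborhood $O$ of $0$ and of the critical values on which $\rho\le L\,d\tau$. Put $B:=[w_-,w_+]\setminus O$, a compact subset of $\mathcal V$.

*Step 1: the assumptions of Remark 3.3.* By the coarea formula, $\lambda=\int\sigma_\tau\,d\tau$ with $\sigma_\tau$ as in (2.4). In particular, $m\in L^1(\mathbb R)$. The critical points on a.e. level set are $\mathcal H^{d-1}$-null, so $m>0$ a.e. in $(w_-,w_+)$, as in Lemma 2.3.

Lebesgue's differentiation theorem, applied to $m$ and to a countable dense set of test functions, gives the limit in (A1) for a.e. $\tau$. The limit also exists at every $\tau\in B$. Thus (A1) holds.

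By (2.3), $\kappa_{1,\varepsilon}$ is at most four times a local average of $m$. These averages are bounded and equi-integrable in $L^1(\mathbb R)$, and uniformly bounded on $B$. This is (A2) for $N=1$.

*Step 2: a trace estimate.* We claim that
$$|\langle z,u-\bar u\rangle|^2\le C\,\mathcal D(u)\,\|z\|_2\|z\|_{H^1}\qquad\forall u\sim\bar u,\ z\in C_c^\infty(\Omega).\tag{5.3}$$
With $X_s:=\{u>s\}\triangle\{\bar u>s\}$, we have
$$|\langle z,u-\bar u\rangle|\le\int_S\int_{X_s}|z|\,d\lambda\,ds .$$

First consider the layers with $\bar\tau(s)\in O$. Let $\ell(x)$ be the measure of the set of those $s$ for which also $x\in X_s$. Since $\rho\le L\,d\tau$ on $O$, at least half of this set satisfies $|w(x)-\bar\tau(s)|\ge\ell(x)/(4L)$. Therefore $\|\ell\|_2^2\le8L\,\mathcal D(u)$. These layers contribute at most $\|z\|_2\|\ell\|_2$.

Now let $\bar\tau(s)\in B$. Cover $w^{-1}(B)$ by finitely many open cubes in $\Omega$, on each of which $\partial_dw\ge c>0$ after a rotation. Outside the cubes, $\operatorname{dist}(w,B)$ is bounded from below. That part of $X_s$ therefore has measure at most $C\mathcal D_s(u)$.

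On each segment $\Gamma$ that crosses a cube in the direction $e_d$, we have
$$\mathcal H^1(X_s\cap\Gamma)^2\le C\int_{X_s\cap\Gamma}|w-\bar\tau(s)|\,d\mathcal H^1,\qquad\sup_\Gamma|z|^2\le C\|z\|_{L^2(\Gamma)}\|z\|_{H^1(\Gamma)}.$$
Fubini's theorem and the Cauchy–Schwarz inequality give
$$\Big(\int_{X_s}|z|\,d\lambda\Big)^2\le C\,\mathcal D_s(u)\,\|z\|_2\|z\|_{H^1}.$$
Integration over $s$ completes the proof of (5.3).

By (5.3) and Rellich's theorem, the following holds. If $u_k\sim\bar u$, $\mathcal D(u_k)=O(t_k^2)$ and $(u_k-\bar u)/t_k\overset\star\rightharpoonup h$, then the convergence is strong in $H^{-1}(\Omega)$. Together with Theorem 4.2(ii), this shows $\mathcal T\subset H^{-1}(\Omega)$.

*Step 3: the equivalence.* For $u\sim\bar u$ we have
$$\mathcal E(\bar u)-\mathcal E(u)=\mathcal D(u)-\tfrac12\|u-\bar u\|_{H^{-1}}^2 .$$
Inserting the sequences of Theorem 4.2(ii) shows that (ii) implies (i).

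Assume (i). By Lemma 4.1, it suffices to prove $\mathcal E(\bar u)-\mathcal E(u)\ge c\,\mathcal D(u)$ near $\bar u$. If this fails, there are $u_k\sim\bar u$ with $t_k:=\sqrt{2\mathcal D(u_k)}\searrow0$ such that $h_k:=(u_k-\bar u)/t_k$ satisfies $\liminf_k\|h_k\|_{H^{-1}}\ge1$.

By Lemma 4.1 and Step 2, a subsequence converges to some $h$, weakly-⋆ and strongly in $H^{-1}(\Omega)$. Theorem 4.2(i) gives $Q(h)\le1\le\|h\|_{H^{-1}}^2$, which contradicts (i). ∎

Nonlinear stability follows by the standard argument of [18, 2].

**Corollary 5.4.** *In Theorem 5.3, let $d=2$, let $\Omega$ be simply connected, and assume (i). Every Euler flow with bounded vorticity $\omega$ and sufficiently small $\delta:=\|\omega(0)-\bar u\|_2$ satisfies*
$$\sup_t\|\omega(t)-\bar u\|_1\le C\sqrt\delta .$$

*Proof.* Such a flow is continuous in $L^1$, and it conserves $\mathcal E$ and the distribution of $\omega$ [12]. Let $u(t)$ be a rearrangement of $\bar u$ along $\omega(t)$. Then
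$$\|u(t)-\omega(t)\|_2=\|\bar u^*-\omega(0)^*\|_2\le\delta,$$
so $\mathcal E(\bar u)-\mathcal E(u(t))\le C\delta$. By (ii), the bound $\|\omega(t)-\bar u\|_1\le\varepsilon/2$ improves to $\|\omega(t)-\bar u\|_1\le C\sqrt\delta$. Continuity in $t$ gives the claim. ∎

## 6 Conclusions and outlook

The surface integrals found in [5, 15] are a consequence of symmetry. On directions with zero mean on every level set of $w$, the curvature is that of the rearrangement class of $\bar u$, with weight $\nu=|D\bar u|/|\nabla w|$. The particular functional enters only through a problem for monotone functions of one variable.

Two situations covered by [15] for integral functionals lie outside our assumptions: level sets of $w$ with positive measure, and a jump of $\bar u$ at the boundary level $w=0$. We leave their treatment for general invariant functionals open. The same holds for vector-valued controls, where $u^\sharp$ becomes an optimal transport map and the proof of (2.1) no longer applies.
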